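# Second-Best Capacity Payments over All Voluntary Rules: Spare Capacity in Place of Oligopoly Rents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much market power in generation investment must cost consumers when the regulator may use any capacity payment rule. The setting is a Stackelberg game based on that of Bichuch, Hobbs and Song. Risk-averse, single-technology firms invest simultaneously at constant unit cost, the spot market is competitive, and any firm may refuse the rule and operate as a merchant. Consumers are risk-neutral and equilibria are in pure strategies.

We characterize the least cost for a fully informed regulator. When each technology has at least two firms with a common cost, we also construct a yardstick rule that uses no information about investment costs or risk attitudes. It always has an equilibrium, and every equilibrium contains the first-best system and leaves zero profit. Under merit-order dispatch, the excess capacity is at most that of one firm, and the rule reaches the first best whenever any rule can.

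In smooth, nondegenerate markets with $n$ firms of bounded constant absolute risk aversion, fixed or decreasing per-MW payments leave a consumer loss of order at least $1/n$, however they are differentiated. With scarcity priced at the value of lost load, the least loss over all rules is $(\Gamma+o(1))/n^2$ for an explicit $\Gamma>0$, and the yardstick rule attains this asymptotic value.

**Keywords:** Electricity, Capacity Payment, Resource Adequacy, Market Power, Yardstick Competition, Complementarity Problem

**JEL Classification codes:** C7, D47, L51, Q4

**Highlights:**

- Exact second-best cost over all voluntary payment rules with simultaneous investment
- A rule that removes all rents without cost data, given two or more like firms per technology
- In regular large markets, the consumer loss falls from order $1/n$ to order at most $1/n^2$

# 1 Introduction

Most restructured power systems pay for installed capacity as well as for energy. The usual justification is missing money: a price cap removes part of the scarcity revenue that efficient plants need, and a payment per MW replaces it. With competitive, risk-neutral investors, a suitable uniform payment supports the least-cost system [7][17]. Actual investors are neither. Risk aversion tilts the mix of technologies [11], and a large firm can raise spot prices by building less [12][19], even if its energy offers are held to cost [14].

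Bichuch, Hobbs and Song [1] brought these three failures into one Stackelberg game. A system operator (SO) sets a payment per MW for each technology, and risk-averse firms then choose capacities. In their numerical examples the best payments differ by technology and support dominated plants, yet consumers still pay more than twice the competitive cost. This leaves the underlying design question open. How much of that excess is unavoidable, how much is due to the form of the payment, and what does the best payment look like?

Several mechanisms are known to correct strategic investment. Léautier [9] shows that capacity certificates can restore optimal investment, but that they raise profits above the oligopoly level. Brown [2] optimizes the parameters of given capacity mechanisms, and Fabra [5] studies price caps combined with payments and option obligations (see also [3]). Zhao et al. [18] construct a mechanism with one socially optimal equilibrium when the incumbent supply cost is quadratic. Karimi Gharigh et al. [8] align investment incentives by paying each generator its contribution to consumer surplus, in the tradition of Loeb and Magat [10]. To our knowledge, this literature has not determined the least cost to consumers over all rules, or given a rule that approaches it without knowledge of costs.

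We do both, under the assumptions stated below. Since a firm can refuse the rule and build a smaller merchant plant, the SO must either pay it what that deviation would earn, or procure enough from its rivals to make the deviation worthless. Near the efficient system, rents are a first-order cost and spare capacity is a second-order cost. Moreover, the same spare capacity disciplines many firms at once. The results are as follows.

1. **A rule that needs no cost data.** With at least two firms per technology, the yardstick rule has an equilibrium. Every equilibrium has zero profits and contains the first-best system (Theorem 3.3). Under merit-order dispatch, the total excess is at most one firm's capacity, no inefficient technology is built, and net payments per MW are largest for baseload (Theorem 3.4).
2. **The exact second best.** For any numbers of firms, including one per technology as in [1], the bi-level problem of an informed SO reduces to a minimization without equilibrium constraints (Theorem 3.6). Under merit-order dispatch, the first best is attainable exactly when the price cap does not exceed an explicit threshold (Proposition 3.7).
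3. **The sharp cost of market power.** In regular markets with $n$ firms (Assumption 2), fixed or decreasing per-MW payments leave a loss of order at least $1/n$ (Theorem 3.8). When missing money is zero or scales as $1/n$, the least loss over all rules is $(\Gamma+o(1))/n^2$. Every equilibrium of the yardstick rule achieves this rate with the same constant (Theorem 3.11).

Some of the ideas have a history elsewhere. Segal [15] showed that a principal distorts trade in order to lower her agents' outside options, and Theorem 3.6 applies that principle. Its dominant-strategy construction uses promises that are not paid in equilibrium, as in Monderer and Tennenholtz [13]. Setting a firm's terms by the behavior of comparable firms is Shleifer's yardstick competition [16]. It is also familiar that the deadweight loss of Cournot competition is of order $1/n^2$; the loss studied here includes the transfer to producers. The new contributions are the rule, the description of all its pure equilibria, and the matching lower bounds.

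We keep the timing and solution concept of [1]. Firms invest simultaneously, own one technology each, and play pure strategies. They have no existing assets, as in the examples of [1]. We allow more general dispatch and general concave supplier utilities, but consumers are risk-neutral, and lost load is priced rather than constrained.

Section 2 describes the model. Section 3 gives the results, with proofs of lemmas and propositions in Appendix A. Section 4 contains examples and Section 5 concludes.

# 2 Model Description

Vector inequalities are componentwise, $e_j$ is the $j$-th unit vector, and $a^+:=\max\{a,0\}$. Neighborhoods and derivatives are taken relative to $\mathbb R_+^L$.

## 2.1 Model Overview

There are $L$ technologies, or types. Type $j$ has $n_j\ge1$ firms and investment cost $F_j>0$ per MW. The SO announces a payment rule, the firms choose capacities, and then the spot market clears in a random state.

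Firm $i$ builds $k_i\ge0$. We write $\boldsymbol k$ for the profile of capacities and $K\in\mathbb R_+^L$ for the totals by type. When discussing firm $i$, we denote its type by $j$.

Firm $i$ has a differentiable, strictly increasing, concave utility $u_i$ on $\mathbb R$. Its certainty equivalent for a bounded profit $Z$ satisfies
$$\mathrm{CE}_i(Z):=u_i^{-1}(\mathbb E u_i(Z))\le \mathbb EZ .$$
Risk attitudes may differ within a type.

## 2.2 Load and Supply Dispatch

Let $W(K)$ be the expected operating cost, including the value of lost load. One MW of type $j$ earns the random spot margin $X_j(K)$, with mean $P_j(K)$. The following is assumed throughout.

**Assumption 1.**

1. $W\ge0$ is nonincreasing, strictly convex and continuously differentiable.
2. $0\le X_j\le B$. The margin $X_j(K)$ is continuous in mean as a function of $K$, and is nonincreasing in $K_j$ in every state. $P_j$ is strictly decreasing in $K_j$.
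3. $K_jP_j(K)\le A$ for a constant $A\ge W(0)$.

Write $q:=-\nabla W$ for the marginal social value of capacity. Convexity gives $K_jq_j(K)\le W(0)-W(K)\le A$.

The leading example is the **merit-order market** of [1]. Let $D$ be the load in a randomly drawn hour. Suppose $\mathbb ED^+<\infty$ and $D$ has a positive continuous density $f$ on $[0,\infty)$, and set $\Lambda(s):=\mathbb P(D>s)$. The variable costs $G_j$, price cap $M$ and value of lost load $V$ satisfy
$$0\le G_1<\dots<G_L<M\le V .$$
Put $S_l:=K_1+\dots+K_l$. For $l<L$ let $\Delta_l=\Delta_l^V:=G_{l+1}-G_l$, and let $\Delta_L:=M-G_L$ and $\Delta_L^V:=V-G_L$. Then
$$X_j(K)=\sum_{l\ge j}\Delta_l\,\mathbb I_{\{D>S_l\}},\qquad W(K)=G_1\mathbb ED^++\sum_l\Delta_l^V\,\mathbb E(D-S_l)^+ ,$$
and hence
$$P_j(K)=\sum_{l\ge j}\Delta_l\Lambda(S_l)=q_j(K)-(V-M)\Lambda(S_L).\tag{1}$$
Assumption 1 holds with $B=V$ and $A=W(0)$.

Results that do not mention the merit order also apply to markets with networks, storage or variable renewables, provided these satisfy the stated assumptions.

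## 2.3 Settlements and Profits

A **payment rule** gives each firm a set of messages, one of which is *out*. Firms choose capacities and messages simultaneously. Firm $i$ receives a bounded random transfer $T_i$, of either sign, which may depend on all capacities, all messages and the state. The only restriction is that $T_i=0$ if the firm is out. Its profit is
$$\Pi_i=k_i\,(X_j(K)-F_j)+T_i .$$
*Equilibrium* always means pure-strategy Nash equilibrium with payoffs $\mathrm{CE}_i(\Pi_i)$.

Under a **per-MW scheme**, $T_i=C_i(\boldsymbol k)\,k_i$, where $C_i$ is deterministic and nonincreasing in $k_i$, and firms choose only capacities. This covers the differentiated payments of [1], and quantity competition against downward-sloping capacity demand curves. If $C_i\ge0$, opting out is never useful, so the scheme is a special case of a payment rule.

## 2.4 Bi-Level Decision Model

The system cost $\Phi(K):=F\cdot K+W(K)$ has a unique minimizer $K^*$, the first best. It is characterized by
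$$q(K^*)\le F,\qquad q_j(K^*)=F_j\ \text{ if } K_j^*>0.\tag{2}$$
Consumers bear operating costs, spot margins and transfers. Their expected cost is
$$J=W(K)+\sum_i\big(k_iP_j(K)+\mathbb ET_i\big)=\Phi(K)+\sum_i\mathbb E\Pi_i .\tag{3}$$
Define $\mathrm{Loss}:=J-\Phi(K^*)$. The second-best problem is
$$\mathrm{Loss}^*:=\inf\{\mathrm{Loss}:\ \text{any payment rule, any equilibrium of that rule}\}.$$
The rule in this infimum may depend on all costs and utilities.

**Remark 1.** A deviating firm takes its rivals' capacities as given, as in [1]. The model therefore excludes an SO that can compel construction, or that observes a refusal in time to procure replacement capacity.

# 3 Mathematical Results

We first construct the yardstick rule and find all of its equilibria. We then solve the informed SO's problem, and finally compare the two in large markets.

## 3.1 Suppliers' Equilibrium

Define the expected margin of type $j$ when an average firm of that type is absent:
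$$\pi_j(K):=P_j\Big(K-\frac{K_j}{n_j}e_j\Big).$$

**Definition 1** (Withholding-Proof Systems). Let $\mathcal E$ be the set of $K$ such that
$$K\ge K^*,\qquad \pi(K)\le F,\qquad \pi_j(K)=F_j\ \text{ if }K_j>K_j^* .$$

In such a system, divided equally among the firms of each type, no firm could profit as a merchant at any scale. Spare capacity is held only in types for which this constraint binds.

The set $\mathcal E$ depends on $F$, but we will implement it without knowing $F$. For the rest of this subsection assume $n_j\ge2$ for all $j$. Set
$$Y(K):=\operatorname*{argmin}_{0\le Y\le K}\ \{W(Y)+\pi(K)\cdot Y\},\qquad \Psi_j(K):=\max\{\pi_j(K),\,q_j(Y(K))\}.$$
Thus $Y(K)$ is the part of the installed system that a planner would keep if capacity had to be rented at the prices $\pi(K)$.

**Definition 2** (Yardstick Rule). Fix any $\lambda>0$. For firm $i$ of type $j$, let $r_i$ be the smallest capacity among the other firms of that type. Let $\psi(s)$ be the value of $\Psi_j$ when $K_j$ is replaced by $n_js$ and the other totals are unchanged. The firm faces the demand curve
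$$\tau_i(s):=\begin{cases}\psi(r_i), & s\le r_i,\\[2pt] \min_{r_i\le t\le s}\psi(t)-\lambda(s-r_i), & s>r_i.\end{cases}$$
The messages are *in* and *out*. A firm that is in receives
$$T_i=\int_0^{k_i}\tau_i(s)\,ds-k_iX_j(K).$$

A participating firm exchanges its spot margin for a sure payment, as under a contract for differences. Its profit is
$$v_i(k_i):=\int_0^{k_i}(\tau_i(s)-F_j)\,ds .$$
The curve $\tau_i$ is continuous, nonincreasing and independent of the firm's own choice. It is computed from $W$, $P$, the numbers of firms and the observed capacities.

**Lemma 3.1.** *The map $\Psi$ is continuous and $K_j\Psi_j(K)\le2A$. The set $\mathcal E$ is nonempty, and $K\in\mathcal E$ if and only if*
$$\Psi(K)\le F,\qquad \Psi_j(K)=F_j\ \text{ if }K_j>0.\tag{4}$$

*Proof.* See Appendix A. □

**Lemma 3.2.** *Under the yardstick rule, fix the choices of all firms other than $i$.*

1. *If $\psi(r_i)\le F_j$, the best payoff is zero and every best response has $k_i\le r_i$. A best response with $k_i>0$ requires that the firm be in and that $\psi(r_i)=F_j$.*
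2. *If $\psi(r_i)>F_j$, every best response has $k_i>r_i$, and satisfies $\psi(k_i)>F_j$ or $P_j(K)>F_j$.*

*Proof.* See Appendix A. □

**Theorem 3.3** (Suppliers' Equilibrium). *Let $n_j\ge2$ for all $j$. For all investment costs and utilities, the yardstick rule has an equilibrium. A profile is an equilibrium if and only if $K\in\mathcal E$, each firm of type $j$ builds $K_j/n_j$, and each firm with positive capacity is in. In every equilibrium, all profits are zero in every state, and $J=\Phi(K)$.*

*Proof.* Take an equilibrium and a type $j$. Label its firms so that $k_1\le k_2\le\dots\le k_{n_j}$. They share the same function $\psi$, and we have $r_1=k_2$ and $r_i=k_1$ for $i\ge2$.

Since $k_1\le r_1$, Lemma 3.2(2) gives $\psi(k_2)\le F_j$. Since $K_j\ge(n_j-1)k_2$ and $\Psi_j\ge\pi_j$, we also have
$$P_j(K)\le\psi(k_2)\le F_j .$$
Firm 2 therefore satisfies neither alternative in Lemma 3.2(2), so $\psi(k_1)\le F_j$.

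Lemma 3.2(1) now gives $k_i\le k_1$ for all $i\ge2$. Hence all capacities of type $j$ are equal, and $\psi(r_i)=\Psi_j(K)\le F_j$. If these capacities are positive, the same lemma shows that the firms are in and that $\Psi_j(K)=F_j$. Thus (4) holds, and $K\in\mathcal E$.

Conversely, a profile of the stated form satisfies (4). Every firm then earns zero with certainty, which is optimal by Lemma 3.2(1). Such a profile exists because $\mathcal E\ne\emptyset$. Finally, (3) gives $J=\Phi(K)$. □

The equilibria do not depend on $\lambda$ or on risk attitudes, and no concavity of merchant payoffs is needed. As in a competitive equilibrium with constant returns, each firm is indifferent between its capacity and a smaller one.

In the merit-order market, put $\kappa_j:=K_j^*/n_j$ and
$$M^*:=G_L+\min_j\frac{F_j-\sum_{j\le l<L}\Delta_l\Lambda(S_l^*-\kappa_j)}{\Lambda(S_L^*-\kappa_j)} .$$
Since $K^*$ does not depend on the cap, (1) shows that, for any $n_j\ge1$,
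$$\pi(K^*)\le F\iff M\le M^*.\tag{5}$$

**Theorem 3.4** (One Spare Firm). *In the merit-order market with $\underline n:=\min_jn_j\ge2$, every equilibrium of the yardstick rule has the following properties.*

1. *The excess $x:=K-K^*$ is nonnegative, and $\sum_jx_j\le\max_jK_j/n_j$.*
2. *$x_j\le K_j^*/(n_j-1)$. In particular, only technologies used in the first best are built, and $J\le\frac{\underline n}{\underline n-1}\Phi(K^*)$.*
3. *The loss-of-load probability is at most $\min_jF_j/(V-G_j)$.*
4. *Among the technologies built, the expected net payment per MW, $C_j:=F_j-P_j(K)$, is positive and nonincreasing in $j$.*
5. *If $M\le M^*$, then $K=K^*$ and $\mathrm{Loss}=0$.*

*Proof.* We claim that
$$x_j>0\ \Longrightarrow\ x_1+\dots+x_j\le K_j/n_j.\tag{6}$$
Otherwise $S_l-K_j/n_j>S_l^*$ for every $l\ge j$. By (1) and (2), this gives $\pi_j(K)<P_j(K^*)\le F_j$, contrary to Definition 1.

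Applying (6) to the last index with $x_j>0$, if there is one, proves part 1. Also, (6) gives $x_j\le(K_j^*+x_j)/n_j$ for every $j$, which is the first claim of part 2. The cost bound follows from $\Phi(K)\le\Phi(K^*)+F\cdot x$ and $F\cdot K^*\le\Phi(K^*)$.

For part 3, note that $(V-G_j)\Lambda(S_L)\le(V-G_j)\Lambda(S_L^*)\le q_j(K^*)\le F_j$.

For part 4, $K_j>0$ implies $P_j(K)<\pi_j(K)\le F_j$. If types $j<j'$ are both built, they are both used in the first best, so (1) and (2) give
$$C_j-C_{j'}=\sum_{j\le l<j'}\Delta_l\big(\Lambda(S_l^*)-\Lambda(S_l)\big)\ge0 .$$

For part 5, $\pi_j$ is nonincreasing in every coordinate and strictly decreasing in $K_j$. If $x_j>0$, then (5) gives $\pi_j(K)<\pi_j(K^*)\le F_j$, again a contradiction. □

**Remark 2.** By part 3, a reliability standard $\rho$ is met by running the rule with $V\ge\max\{M,\,G_j+F_j/\rho\}$ for some $j$. This requires only an upper bound on one investment cost.

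Small cost differences within a type do not destroy these conclusions.

**Proposition 3.5.** *Consider the merit-order market with all $n_j\ge2$, and suppose $q_j(K^*)<F_j$ whenever $K_j^*=0$. For every $\epsilon>0$ there is $\eta>0$ with the following property. If each firm's own investment cost is within $\eta$ of $F_j$, the yardstick rule has an equilibrium, and every equilibrium has capacities and consumer cost within $\epsilon$ of an equilibrium of Theorem 3.3.*

*Proof.* See Appendix A. □

## 3.2 SO's Optimization

We now allow any $n_j\ge1$ and give the SO full information. The merchant value of firm $i$ is
$$R_i(\boldsymbol k):=\sup_{s\ge0}\ \mathrm{CE}_i\Big(s\big(X_j(K+(s-k_i)e_j)-F_j\big)\Big).$$
It depends only on the other firms' capacities, and it lies in $[0,A]$.

**Theorem 3.6** (Second Best over All Rules). *We have*
$$\mathrm{Loss}^*=\min_{\boldsymbol k\ge0}\Big\{\Phi(K)-\Phi(K^*)+\sum_iR_i(\boldsymbol k)\Big\}.\tag{7}$$
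*This value is attained in an equilibrium of some rule, and it is approached arbitrarily closely by rules with strictly dominant strategies. Moreover, $\mathrm{Loss}^*=0$ if and only if $\pi(K^*)\le F$.*

*Proof.* In any equilibrium of any rule, firm $i$ can opt out and build any capacity. Hence $\mathbb E\Pi_i\ge\mathrm{CE}_i(\Pi_i)\ge R_i(\boldsymbol k)$, and (3) gives the lower bound in (7).

Each $R_i$ is a supremum of continuous functions, so it is lower semicontinuous. Since $\Phi$ is coercive, the minimum is attained at some $\boldsymbol k^\circ$. For $\epsilon\ge0$, let the rule pay
$$T_i=R_i(\boldsymbol k)+\epsilon-k_i(X_j(K)-F_j)$$
if firm $i$ is in and builds $k_i^\circ$, and nothing otherwise. Compliance yields $R_i(\boldsymbol k)+\epsilon$ with certainty, while any other choice is worth at most $R_i(\boldsymbol k)$. Compliance is thus an equilibrium for $\epsilon=0$, and strictly dominant for $\epsilon>0$.

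For the last claim, we show that $R_i(\boldsymbol k)=0$ if and only if $P_j(K-k_ie_j)\le F_j$. If the inequality holds, every merchant plant has nonpositive expected profit, so $R_i=0$. If it fails, expected merchant utility has right derivative $u_i'(0)\,(P_j(K-k_ie_j)-F_j)>0$ at $s=0$, so $R_i>0$.

The minimum in (7) is therefore zero exactly when $K^*$ can be divided so that all these inequalities hold. Some firm of type $j$ has at least $K_j^*/n_j$, so such a division exists exactly when the equal division works. □

The dominant-strategy statement shows that the optimistic and pessimistic bi-level problems, distinguished in [1, Remark 3], have the same value once all rules are allowed.

**Proposition 3.7.** *In the merit-order market, for any $n_j\ge1$:*

1. *$\mathrm{Loss}^*$ is nondecreasing in $M$, and it is zero if and only if $M\le M^*$.*
2. *If $f\le\bar f$ on $[0,\infty)$ and $\kappa:=\max_j\kappa_j$, then $\mathrm{Loss}^*\le\frac94(V-G_1)\bar f\kappa^2$.*
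3. *For every $n\ge2$ and $\epsilon>0$, there is a market with one technology and $n$ risk-neutral firms in which every equilibrium of every rule has $J\ge(1-\epsilon)\frac n{n-1}\Phi(K^*)$.*

*Proof.* See Appendix A. □

By part 1, the yardstick rule reaches the first best whenever an informed SO could. Part 3 shows that no rule improves its worst-case factor $\underline n/(\underline n-1)$. Part 2 bounds the second-best loss by the square of the largest firm's size, even with one firm per technology.

## 3.3 Large Markets

Consider a sequence of markets indexed by the total number of firms $n$. The margins may depend on $n$, for example through the cap. Let $I:=\{j:K_j^*>0\}$.

**Assumption 2.**

1. $W$, $F$, $A$ and $B$ are fixed, and $n_j/n\to\nu_j>0$.
2. Each firm has constant absolute risk aversion, with coefficient in a fixed interval $[0,\gamma]$.
3. $I\neq\emptyset$, and $q_j(K^*)<F_j$ for $j\notin I$. The function $W$ is $C^2$ near $K^*$, and $H:=\nabla^2W(K^*)$ is positive definite.
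4. The expected margins $P^n$ converge to a limit $P^\infty$, uniformly on compact sets and in $C^1$ near $K^*$. For $j\in I$, $b_j:=-\partial_jP_j^\infty(K^*)>0$.

In the merit-order market, the conditions on $W$ in part 3 always hold, and part 4 holds if the caps converge to a limit in $(G_L,V]$.

**Theorem 3.8** (Limits of Per-MW Payments). *Under Assumption 2, every sequence of equilibria of per-MW schemes satisfies*
$$\liminf_{n\to\infty}\ n\,\mathrm{Loss}\ \ge\ \sum_{j\in I}\frac{b_j(K_j^*)^2}{\nu_j}>0.\tag{8}$$

*Proof.* We may pass to a subsequence along which $n\,\mathrm{Loss}$ converges to a finite limit. Building nothing yields zero, so expected profits are nonnegative. Hence $\Phi(K)\to\Phi(K^*)$ and $K\to K^*$.

Take a firm of type $j\in I$ with capacity $k>0$ and profit $\Pi$. If it builds $tk$ instead, with $0<t<1$, its payment per MW does not fall. Its profit is then at least $t\Pi+Z$, where
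$$Z:=tk\big(X_j(K-(1-t)ke_j)-X_j(K)\big)\ge0 .$$
The exponential certainty equivalent is concave, so $\mathrm{CE}_i(t\Pi)\ge t\,\mathrm{CE}_i(\Pi)$. For $y\in[0,1]$, the variable $t\Pi+yZ$ ranges in an interval of length at most $Bk$. With $\gamma_i$ the firm's coefficient,
$$\frac{d}{dy}\mathrm{CE}_i(t\Pi+yZ)=\frac{\mathbb E[Ze^{-\gamma_i(t\Pi+yZ)}]}{\mathbb E[e^{-\gamma_i(t\Pi+yZ)}]}\ge e^{-\gamma Bk}\,\mathbb EZ .$$
The equilibrium condition therefore gives $(1-t)\,\mathrm{CE}_i(\Pi)\ge e^{-\gamma Bk}\,\mathbb EZ$. Dividing by $1-t$ and letting $t\uparrow1$,
$$\mathbb E\Pi\ge\mathrm{CE}_i(\Pi)\ge e^{-\gamma Bk}\,k^2\,\big(-\partial_jP_j^n(K)\big).$$

Capacities are bounded and the loss tends to zero, so this inequality forces the largest capacity to tend to zero. The firms of type $j$ thus earn in total at least $(b_j-o(1))\sum_ik_i^2\ge(b_j-o(1))K_j^2/n_j$. Summing over $I$ proves (8). □

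**Proposition 3.9.** *Under Assumption 2, consider the merit-order market with a fixed cap, a locally Lipschitz density and risk-neutral firms. For large $n$, the uniform payment $C=(V-M)\Lambda(S_L^*)$ has equilibria along which $n\,\mathrm{Loss}$ converges to the right side of (8).*

*Proof.* See Appendix A. □

In that setting, differentiating per-MW payments gains nothing at first order. Changing the form of the payment removes the first-order term altogether. For a fixed cap $M<V$ this already follows from Theorem 3.4(5), because $M^*\to V$ as $n\to\infty$.

The remaining case of interest is that missing money is absent, or comparable to a firm's price impact. We therefore suppose that
$$P^\infty=q,\qquad n\big(F_j-P_j^n(K^*)\big)\to a_j\in[0,\infty)\quad(j\in I).\tag{9}$$
Spot pricing at full social value, $P^n=q$, is the case $a=0$. Define
$$m_j:=H_{jj}\frac{K_j^*}{\nu_j}-a_j\quad(j\in I),\qquad \Gamma:=\max\Big\{\sum_{j\in I}m_j\xi_j-\tfrac12\xi^TH\xi:\ \xi\ge0,\ \xi_j=0\text{ for }j\notin I\Big\}.$$
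The maximizer $\xi^\circ$ is the unique nonnegative vector supported on $I$ that satisfies
$$(H\xi)_j\ge m_j,\qquad \xi_j\big((H\xi)_j-m_j\big)=0\qquad(j\in I).\tag{10}$$
Consequently $\Gamma=\frac12\xi^{\circ T}H\xi^\circ$. It is positive exactly when some $m_j$ is positive, and in particular when $a=0$.

The next lemma shows that too little spare capacity leaves first-order rents, however ownership is divided.

**Lemma 3.10.** *Suppose Assumption 2 and (9) hold, and take capacity profiles with $n(K-K^*)\to\xi$. If $(H\xi)_j<m_j$ for some $j\in I$, then $\liminf n\sum_iR_i>0$.*

*Proof.* See Appendix A. □

**Theorem 3.11** (Asymptotic Optimality). *Under Assumption 2 and (9),*
$$n^2\,\mathrm{Loss}^*\to\Gamma .$$
*Along every sequence of equilibria of the yardstick rule, $n(K-K^*)\to\xi^\circ$ and $n^2\,\mathrm{Loss}\to\Gamma$.*

*Proof.* We first treat the yardstick rule. Write $x=K-K^*$. If $x_j>0$, then $F_j=\pi_j(K)\le2A/K_j$, so the equilibria are bounded.

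By Definition 1, $x\cdot(F-\pi(K))=0$. Any limit point $\hat K$ therefore satisfies $(\hat K-K^*)\cdot\nabla\Phi(\hat K)=0$. Convexity gives $\Phi(K^*)\ge\Phi(\hat K)$, so $\hat K=K^*$. Thus $x\to0$. For $j\notin I$ we have $\pi_j(K)\to q_j(K^*)<F_j$, so $x_j=0$ for large $n$.

Convergence in $C^1$ implies that, as $n\to\infty$ and $y\to0$,
$$P_j^n(K^*+y)=P_j^n(K^*)-(Hy)_j+o(|y|).\tag{11}$$
Apply this with $y=x-(K_j/n_j)e_j$, and put $\xi=nx$. For $j\in I$ we obtain
$$n\big(\pi_j(K)-F_j\big)=m_j-(H\xi)_j+o(1+|\xi|).\tag{12}$$
Multiplying by $\xi_j$ and summing gives $\xi^TH\xi=\sum_Im_j\xi_j+o(|\xi|+|\xi|^2)$, so $\xi$ is bounded. By (12) and Definition 1, every limit point of $\xi$ solves (10). Hence $\xi\to\xi^\circ$.

Taylor's formula gives
$$\Phi(K^*+x)-\Phi(K^*)=\sum_{j\notin I}(F_j-q_j(K^*))x_j+\tfrac12x^THx+o(|x|^2).\tag{13}$$
Since profits are zero, $n^2\,\mathrm{Loss}\to\Gamma$. In particular, $\limsup n^2\,\mathrm{Loss}^*\le\Gamma$.

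For the lower bound, take minimizers in (7), and again write $x=K-K^*$. We now know that both $\Phi(K)-\Phi(K^*)$ and $\sum_iR_i$ are $O(n^{-2})$. So $x\to0$, and (13) gives $|x|=O(n^{-1})$ and $x_j=O(n^{-2})$ for $j\notin I$.

Pass to a subsequence that realizes $\liminf n^2\,\mathrm{Loss}^*$ and along which $nx\to\xi$. The vector $\xi$ is supported on $I$, and Lemma 3.10 forces $(H\xi)_j\ge m_j$ for all $j\in I$. Since $\xi^\circ\ge0$,
$$\liminf n^2\,\mathrm{Loss}^*\ \ge\ \tfrac12\xi^TH\xi\ \ge\ \xi^{\circ T}H\xi-\tfrac12\xi^{\circ T}H\xi^\circ\ \ge\ \sum_{j\in I}m_j\xi_j^\circ-\tfrac12\xi^{\circ T}H\xi^\circ=\Gamma .\qquad\square$$

Under merit-order dispatch, (10) is solved by the classical concave-majorant construction. Put $Q_j:=\sum_{l\ge j}\Delta_l^Vf(S_l^*)$, so that $Q_1>\dots>Q_L>0$.

**Corollary 3.12** (Reserve Mix and Differentiated Payments). *Under Assumption 2, consider the merit-order market with caps $M_n$ such that $n(V-M_n)\Lambda(S_L^*)\to a\in[0,\infty)$. Let $z$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ with*
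$$z(Q_j)\ge Q_jK_j^*/\nu_j-a\qquad(j\in I).$$
*Then $\xi_j^\circ$ is the drop in the slope of $z$ at $Q_j$, and*
$$\Gamma=\frac12\int_0^\infty z'(t)^2\,dt,\qquad \sum_j\xi_j^\circ=\max_{j\in I}\Big(\frac{K_j^*}{\nu_j}-\frac a{Q_j}\Big)^+ .$$
*Under the yardstick rule, the net payments satisfy $nC_j\to a+z(Q_j)$ for $j\in I$.*

*Proof.* By (1), condition (9) holds with $a_j=a$, and $H_{jj'}=\min\{Q_j,Q_{j'}\}$. The function $z$ vanishes at zero, is piecewise linear and is eventually constant. It has kinks only at points $Q_j$, $j\in I$, where $z(Q_j)=m_j$.

Let $\xi_j\ge0$ be the drops in slope. Then $z(t)=\sum_j\xi_j\min\{t,Q_j\}$, so $(H\xi)_j=z(Q_j)$ and $\xi$ solves (10). Moreover,
$$\xi^TH\xi=\int_0^\infty\Big(\sum_j\xi_j\mathbb I_{\{t<Q_j\}}\Big)^2dt=\int_0^\infty z'(t)^2\,dt,\qquad \sum_j\xi_j=z'(0)=\max_{j\in I}\frac{m_j^+}{Q_j}.$$
The limit of $nC_j$ follows from (11). □

Without missing money, the total reserve is thus asymptotically the capacity of the largest firm. This resembles the engineering rule of covering the loss of the largest unit, applied here to owners.

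# 4 Numerical Examples

## 4.1 Comparison of Payment Rules

Take one technology, $n$ risk-neutral firms, $M=V$, and a density $f$ that is constant on $[0,2K^*]$. Measure capacity in units of $K^*$ and losses in units of $(V-G_1)f\,(K^*)^2$. An excess $x\in[-1,1]$ raises system cost by $x^2/2$, and a larger excess raises it by more than $1/2$.

- Under a per-MW scheme, the proof of Theorem 3.8 bounds total profit below by $(1+x)^2/n$. Minimizing over $x$ gives $\mathrm{Loss}\ge1/(n+2)$.
- The yardstick rule gives $x=1/(n-1)$, so $\mathrm{Loss}=1/(2(n-1)^2)$.
- The merchant values are $R_i=((k_i-x)^+)^2/4$. Equal shares are optimal in (7), and minimizing over $x$ gives $\mathrm{Loss}^*=1/(2(n^2+1))$.

| $n$ | Per-MW schemes (lower bound) | Yardstick rule | Informed optimum |
|---|---|---|---|
| 2 | 0.2500 | 0.5000 | 0.1000 |
| 3 | 0.2000 | 0.1250 | 0.0500 |
| 5 | 0.1429 | 0.0313 | 0.0192 |
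| 10 | 0.0833 | 0.0062 | 0.0050 |
| 20 | 0.0455 | 0.0014 | 0.0012 |

Table 1: Consumer Loss with One Technology

In a duopoly, a spare firm is too expensive, and it is better to leave some rent. From three firms on, the yardstick rule beats every per-MW scheme in this example. With ten firms its loss is smaller by a factor of at least 13.

## 4.2 Composition of the Reserve

Take three technologies with $Q=(4,2,1)$ and scaled firm sizes $(K_j^*/\nu_j)_j=(2,1,3)$. With $a=0$ we have $m=(8,2,3)$. The majorant has slope $3$ on $[0,1]$ and slope $5/3$ on $[1,4]$. Hence $\xi^\circ=(5/3,\,0,\,4/3)$ and $\Gamma=26/3$, and the scaled payments are $(8,\,14/3,\,3)$.

The total reserve equals the size of one peaking firm, but more than half of it is baseload. No spare mid-merit capacity is needed, since the other two reserves already discipline those firms. With missing money $a=4$, the reserve falls to $(1,0,0)$, and for $a\ge8$ it vanishes.

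## 4.3 Effect of the Price Cap

Take the gas plant of [1] as the only technology, with $F=\$69.6$/kW/yr, $G=\$30.53$/MWh and $V=\$6000$/MWh. The first best has about $11.7$ hours of shortage per year. At a cap of \$2000/MWh, a merchant plant needs about $35.3$ such hours to break even.

By Theorem 3.6, the first best is attainable exactly when removing one equal-sized firm from the efficient system leaves no more than this break-even number of shortage hours. The test can be run with an ordinary reliability model.

# 5 Conclusions

In regular large markets, the first-order cost of market power in investment comes from paying for capacity by the MW. With at least two like firms per technology, it can be removed without knowledge of investment costs or risk attitudes. What remains is the cost of enough spare capacity to make withholding unprofitable. When missing money is zero or scales as $1/n$, this cost is $(\Gamma+o(1))/n^2$, and a fully informed regulator cannot improve the constant.

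The results also put three numerical findings of [1] in a different light. Under merit-order dispatch, the yardstick rule does differentiate payments, and always weakly in favor of baseload. It builds no dominated technology. And with the best rule in place, raising the price cap never helps risk-neutral consumers, because it only improves the firms' outside options.

We have not treated large cost differences within a technology for the yardstick rule, nor firms with portfolios or existing plants, collusion, or mixed strategies. The optimality results also leave out the gains from sharing risk between risk-averse consumers and suppliers. These are natural directions for further work.

# Appendix A Proofs of Lemmas and Propositions

*Proof (Lemma 3.1).* The minimizer $Y=Y(K)$ is unique by strict convexity and continuous by the maximum theorem, so $\Psi$ is continuous. Within the box $0\le Y\le K$, it is characterized by
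$$Y_j>0\Rightarrow q_j(Y)\ge\pi_j(K),\qquad Y_j<K_j\Rightarrow q_j(Y)\le\pi_j(K).\tag{14}$$
Since $n_j\ge2$, we have $K_j\pi_j(K)\le2A$. If $Y_j<K_j$, then $\Psi_j=\pi_j$. If $Y_j=K_j$, then $K_jq_j(Y)\le A$. In both cases $K_j\Psi_j(K)\le2A$.

Suppose (4) holds. Then $q(Y)\le F$ and $\pi(K)\le F$. If $Y_j>0$, then (14) gives $q_j(Y)=\Psi_j(K)=F_j$. So $Y$ satisfies (2), and $K\ge Y=K^*$. If $K_j>K_j^*$, then (14) gives $\pi_j(K)=\Psi_j(K)=F_j$. Thus $K\in\mathcal E$.

Conversely, let $K\in\mathcal E$. If $K_j^*>0$, then $q_j(K^*)=F_j\ge\pi_j(K)$. If $K_j^*<K_j$, then $\pi_j(K)=F_j\ge q_j(K^*)$. So $K^*$ satisfies (14), which gives $Y=K^*$ and $\Psi(K)\le F$. When $K_j>0$, at least one of the two cases applies, and $\Psi_j(K)=F_j$.

For nonemptiness, choose $\bar K_j>\max\{K_j^*,2A/F_j\}$. Map $K$ to the projection of $K+\pi(K)-F$ onto the box $[K^*,\bar K]$. By Brouwer's theorem this map has a fixed point. The fixed point has no coordinate $K_j=\bar K_j$, because there $\pi_j(K)<F_j$. The remaining fixed-point conditions are exactly those of Definition 1. □

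*Proof (Lemma 3.2).* The firm's rivals of type $j$ own at least $(n_j-1)r_i$. Since $P_j$ is strictly decreasing in $K_j$ and $\Psi_j\ge\pi_j$, a merchant plant of size $k>0$ has payoff at most
$$k\,(P_j(K)-F_j)<k\,(\psi(r_i)-F_j).\tag{15}$$

Suppose $\psi(r_i)\le F_j$. Every merchant plant with $k>0$ has negative payoff. The curve $\tau_i$ equals $\psi(r_i)$ up to $r_i$ and is strictly below $F_j$ afterward. Building nothing yields zero. Part 1 follows.

Suppose $\psi(r_i)>F_j$. By continuity, $v_i$ keeps increasing just beyond $r_i$, so a best response yields more than $v_i(r_i)\ge0$. By (15), no choice with $k\le r_i$ does so. If the best response is in, then $\tau_i(k_i)=F_j$, which gives $\psi(k_i)\ge F_j+\lambda(k_i-r_i)>F_j$. If it is out, its positive payoff requires $P_j(K)>F_j$. □

*Proof (Proposition 3.5).* Let $F^i$ be firm $i$'s cost. For $k>0$, Lemma 3.1 gives $\tau_i(k)\le\psi(\max\{r_i,k\})\le A/k$. The expected merchant margin is also at most $A/k$. Hence every best response has $k\le A/F^i$.

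For each pattern of messages, payoffs and consumer cost are continuous in capacities and costs. As $\eta\to0$, any sequence of equilibria therefore has a subsequence converging to an equilibrium with common costs. This proves the approximation claim.

For existence, first delete the message *out*, and restrict capacities to a fixed compact interval that contains $[0,A/F^i]$ with room to spare. Payoffs are continuous, and concave in the firm's own capacity, so this game has a pure equilibrium [4]. The proofs of Lemma 3.2 and Theorem 3.3 also apply without *out*. As $\eta\to0$, these equilibria therefore accumulate only at equal divisions of points $K\in\mathcal E$.

At such a point $P_j(K)<F_j$ for every $j$. If $K_j>0$, this follows from $P_j(K)<\pi_j(K)$. If $K_j=0$, it follows from $P_j(K)\le q_j(K^*)<F_j$. So for small $\eta$, the expected margin with firm $i$'s capacity set to $r_i$ is below $F^i$.

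Now restore the message *out*. A merchant plant of size $s\ge r_i$ yields at most zero. One of size $s\le r_i$ yields at most $s(\psi(r_i)-F^i)$, which the firm could also obtain by staying in. Opting out is thus unprofitable. □

*Proof (Proposition 3.7).* **Part 1.** Raising $M$ raises every $X_j$ weakly in every state and leaves $\Phi$ unchanged. The claim follows from Theorem 3.6 and (5).

**Part 2.** Put $\beta:=(V-G_1)\bar f$, and divide each type's capacity equally. We use three consequences of (1) and (2).

- If $x\ge0$ is supported on types used in the first best and $\sum_jx_j\le2\kappa$, then $\Phi(K^*+x)-\Phi(K^*)\le2\beta\kappa^2$.
- If removing firm $i$ leaves $S_l\ge S_l^*$ for all $l\ge j$, then $R_i=0$.
- If removing it leaves $S_l\ge S_l^*-\kappa$ for all $l\ge j$, then $R_i\le\max_s\beta s(\kappa-s)^+=\beta\kappa^2/4$.

The second fact covers every firm with zero capacity when $K\ge K^*$. In particular, it settles the case $K^*=0$. Otherwise let $j_1$ be the first type used in the first best.

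If $n_{j_1}\ge2$, take $x=2\kappa e_{j_1}$. Every firm has size at most $2\kappa$, so all $R_i$ vanish.

If $n_{j_1}=1$ and no other type is used, take $x=0$ and apply the third fact.

If $n_{j_1}=1$ and $j_2$ is the next type used, take $x=\kappa(e_{j_1}+e_{j_2})$. Again every firm has size at most $2\kappa$. The second fact applies to types $j\ge j_2$, and the third applies to the single firm of type $j_1$.

In each case (7) gives $\mathrm{Loss}^*\le\frac94\beta\kappa^2$.

**Part 3.** Take $G_1=0$, $F_1=1$, $M=V=4$ and $D\sim\mathcal N(1,\sigma^2)$. Fix $\delta\in(0,1)$, and let $\sigma$ be small enough that $4\Lambda(1-\delta)-1\ge2$. The rivals of the largest firm own at most $K(n-1)/n$. If they own less than $1-\delta$, that firm can bring total capacity to $1-\delta$ as a merchant. Hence
$$J\ge K+2\Big(1-\delta-\frac{n-1}nK\Big)^+\ge(1-\delta)\frac n{n-1},$$
where we used $2\ge n/(n-1)$. Finally, $\Phi(K^*)\le\Phi(1)\to1$ as $\sigma\to0$. Choose $\delta$, and then $\sigma$, small enough. □

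*Proof (Proposition 3.9).* By (1), $P_j(K^*)+C=q_j(K^*)$. Set $K_j=0$ for $j\notin I$, and consider the first-order conditions for equal shares,
$$P_j(K)+C-F_j=-\frac{K_j}{n_j}\,\partial_jP_j(K)\qquad(j\in I).\tag{16}$$
In the coordinates indexed by $I$, the left side vanishes at $K^*$ and has a negative definite Jacobian, so it has a local $C^1$ inverse. The right side is continuous and uniformly $O(1/n)$ near $K^*$. Brouwer's theorem, applied to their composition on a small ball, gives a solution with $K-K^*=O(1/n)$.

Firms of types outside $I$ have negative net margins at every scale, and optimally build nothing. For $j\in I$, put $k=K_j/n_j$ and $g(s):=P_j(K+(s-k)e_j)+C-F_j$. A firm's payoff from capacity $s$ is $sg(s)$.

On $[0,3k]$ we have $g'=-b_j+o(1)$, and $g'$ is Lipschitz uniformly in $n$. So $(sg)''=2g'+sg''<0$ almost everywhere on this interval, and (16) makes $k$ the maximizer there. Also $g(3k)=-(b_j+o(1))k<0$ and $g$ is decreasing, so larger capacities lose money.

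The profile is thus an equilibrium. By (13) and (16), its loss is $O(n^{-2})+\sum_{j\in I}(b_j+o(1))K_j^2/n_j$. □

*Proof (Lemma 3.10).* Let $g_n(w):=P_j^n(K-we_j)-F_j$ be the expected net margin when $w$ is withheld. By (9) and (11), for fixed $\theta\in(0,1)$,
$$n\,g_n(\theta^2K_j/n_j)\to\theta^2H_{jj}K_j^*/\nu_j-a_j-(H\xi)_j .$$
Choose $\theta$ so close to 1 that this limit is positive.

For large $n$, we have $g_n'\ge H_{jj}/2$ on a fixed interval $[0,\bar w]$. Moreover, $g_n$ is increasing on $[0,K_j]$, and $K_j$ is bounded. Hence there is $c>0$ such that, for all large $n$,
$$g_n(w)\ge cw\qquad\text{for }\ \theta^2K_j/n_j\le w\le K_j .$$

Call a firm of type $j$ large if $k_i\ge\theta K_j/n_j$. Large firms own at least $(1-\theta)K_j$ in total. Let a large firm opt out and build $\eta k_i$, where $0<\eta\le1-\theta$. It withholds at least $\theta k_i$, so its expected profit is at least $c\theta\eta k_i^2$.

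By Hoeffding's lemma [6], a variable $Z$ with values in an interval of length $d$ satisfies $\log\mathbb Ee^{t(Z-\mathbb EZ)}\le t^2d^2/8$ for all real $t$. Therefore $\mathrm{CE}_i(Z)\ge\mathbb EZ-\gamma d^2/8$. Taking $d=B\eta k_i$ gives
$$R_i\ge\big(c\theta\eta-\gamma B^2\eta^2/8\big)k_i^2=:c'k_i^2 ,$$
and $c'>0$ for a small fixed $\eta$. Summing over large firms,
$$\sum_iR_i\ge c'\,\theta(1-\theta)\,K_j^2/n_j ,$$
which proves the claim. □
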